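\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title{Misspecification Robust Bounds on Local and Marginal Treatment Effects over All Additive Measures of Violation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the data reject the assumptions behind the local average treatment effect, one can report the effects in the populations that violate them least. The answer depends on how violations are measured. This paper computes the union of the answers over all additive measures. The treatment is binary. The instrument is randomly assigned, ordered, and has a positive first stage. It is either discrete, or continuous under regularity conditions that let each unit's response change only finitely often. Each instance of defiance and each direct effect between neighboring instrument values may carry any positive cost, depending on where it occurs and on the outcomes realized. We show that one explicit inequality characterizes the complier distributions that minimize some expected total cost. The resulting bound is never empty and reduces to the usual estimand wherever the testable implications hold. For a continuous instrument and an outcome that is binary, or bounded and atomless, it gives sharp closed-form bounds on the marginal treatment effect. With a binary instrument, every expected unit-level cost of violation is covered. With three or more values, additivity cannot simply be dropped: for atomless outcomes and interior propensity scores, any rejection lets a nonadditive cost select, up to an arbitrarily small error, any population consistent with random assignment.
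\end{abstract}

{\footnotesize\textbf{Keywords}: Instrumental variable, falsification adaptive set, misspecification robust bound, marginal treatment effect.}

\section{Introduction}

A researcher whose model is rejected can retreat to the nearest models that are not. Masten and Poirier (2021) and Liao (2020) do so by minimizing measures of violation, and Li, K\'edagni, and Mourifi\'e (2024) by deleting a minimal set of assumptions from a list. Someone must first choose the measures or the list, and different choices can support different conclusions (Apfel and Windmeijer, 2022). It is therefore natural to ask which conclusions do not depend on the choice.

K\'edagni, Wu, and Cui (2024) raise this concern about arbitrariness for the local average treatment effect (LATE) of Imbens and Angrist (1994). They take a randomly assigned binary instrument. After a rejection, they report the union of the identified sets obtained by dropping monotonicity and by dropping exclusion. Because exclusion is dropped for everyone, their bound on the compliers' treatment effect contains zero after any rejection, however slight. They leave open the case of a multivalued or continuous instrument, where the target is the marginal treatment effect (MTE) of Heckman and Vytlacil (2005). They also suggest combining their approach with the pairwise validity of Sun and W\"uthrich (2022).

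This paper addresses both the arbitrariness and the open case. We keep a binary treatment and a randomly assigned, ordered instrument with a positive first stage. A continuous instrument requires regularity conditions, chiefly that each unit's response is a step function of the instrument. As the instrument rises, a unit can violate the model by leaving treatment, or by changing its outcome without changing its treatment. We allow each such event any positive cost that depends on the instrument value and on the unit's realized responses on either side. We then take the union, over all costs, of the populations that minimize the expected total.

First, we characterize the complier and defier distributions in this union (Theorem~\ref{thm:main}). The same distributions form the misspecification robust bound of Li et al.\ for the finest list of assumptions on these events, so the continuous and discrete approaches meet. Let $\pi$ be the first stage at a given instrument value, and $v$ the amount by which the testable inequalities fail there. Whatever the cost, each complier outcome distribution lies within total variation distance $v/(\pi+v)$ of one identified distribution (Corollary~\ref{cor:comp}).

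Second, for bounded outcomes we obtain closed-form bounds on treatment effects (Theorem~\ref{thm:bounds}). For a continuous instrument and an atomless or binary outcome, they are sharp for the whole MTE curve, with defiers and direct effects allowed at the same time. They equal the local instrumental variable (IV) estimand wherever $v=0$, even if the model fails elsewhere.

Finally, we examine wider classes of costs. With a binary instrument, the cost may be any function of a unit's potential outcomes and treatments that is positive exactly for violators (Proposition~\ref{prop:latent}). With three or more values this fails completely. If the outcome is atomless, propensity scores are interior, and the model is rejected, such costs can reproduce any conclusion allowed by random assignment alone, to any accuracy (Theorem~\ref{thm:collapse}).

Several ingredients come from earlier work. Imbens and Rubin (1997) truncate negative complier densities, and Dahl, Huber, and Mellace (2023) interpret the positive parts under local monotonicity. Liao (2020), the closest paper to ours, derives the LATE under several particular minimal deviations with a binary instrument. Cancelling defiers against similar compliers is the idea of de Chaisemartin (2017). Trimming is due to Horowitz and Manski (1995) and Lee (2009). Our exchange and duality arguments are of the kind used in optimal transport (Villani, 2009). To our knowledge, neither the union over measures of violation nor the resulting MTE bounds have been derived before.

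Section~\ref{sec:frame} sets up the model. Sections~\ref{sec:ra} and~\ref{sec:min} study identification under random assignment alone and under minimal violations. Section~\ref{sec:bounds} gives the bounds on treatment effects, Section~\ref{sec:wide} considers wider classes of costs, and Section~\ref{sec:conc} concludes. Proofs are in the appendix.

\section{Analytical framework}\label{sec:frame}

We observe an instrument $Z\in\mathcal Z$, a treatment $D=D_Z\in\{0,1\}$, and an outcome $Y=Y_{DZ}$ in a Borel set $\mathcal Y\subseteq\mathbb R$. Here $D_z$ and $Y_{dz}$ are potential treatments and outcomes. \emph{Exclusion} says that $Y_{dz}$ does not depend on $z$, and \emph{monotonicity} that $D_z$ is nondecreasing in $z$. We impose neither. The three assumptions below are maintained throughout.

\begin{assumption}[Random assignment]\label{a:ra}
$Z$ is independent of the collection of all potential outcomes and treatments.
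\end{assumption}

Call $X_z\equiv(D_z,Y_{D_zz})\in\mathcal X\equiv\{0,1\}\times\mathcal Y$ the unit's \emph{response} to $z$. Its law $P_z$ is the law of $(D,Y)$ given $Z=z$. Let $f_z(d,y)$ be its density with respect to a $\sigma$-finite measure $\mu$ on $\mathcal Y$. We compare responses across \emph{margins} $t\in\mathcal T$, which carry a measure $\nu$.

\begin{assumption}[Ordered instrument]\label{a:ord}
One of the following holds.
\begin{itemize}
\item[(D)] $\mathcal Z=\{0,\dots,K-1\}$ with $K\ge2$. Then $\mathcal T=\{1,\dots,K-1\}$, $\nu$ is counting measure, $t-$ means $t-1$, and $\dot f_t\equiv f_t-f_{t-1}$.
\item[(C)] $\mathcal Z=[z_0,z_1]$, and $f_z=f_{z_0}+\int_{z_0}^z\dot f_t\,dt>0$ for an integrable function $\dot f$ of $(t,d,y)$. Then $\mathcal T=(z_0,z_1]$, $\nu$ is Lebesgue measure, and $t-$ denotes a left limit.
\end{itemize}
In both cases the first stage $\pi(t)\equiv\int\dot f_t(1,y)\,d\mu(y)$ is positive.
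\end{assumption}

Statements about functions of $t$ or $(t,y)$ are meant almost everywhere. We often suppress $t$, and an integral without a differential is over $y$ with respect to $\mu$. Define
\[
\Delta_1(t,y)\equiv\dot f_t(1,y),\qquad \Delta_0(t,y)\equiv-\dot f_t(0,y),\qquad v_d\equiv\int\Delta_d^-,\qquad v\equiv\max\{v_0,v_1\},
\]
where $\Delta^\pm=\max\{\pm\Delta,0\}$. Both $\Delta_0$ and $\Delta_1$ integrate to $\pi$. Exclusion and monotonicity imply the \emph{LATE inequalities}: for every Borel set $B$, $P_z(\{1\}\times B)$ is nondecreasing and $P_z(\{0\}\times B)$ is nonincreasing in $z$ (Balke and Pearl, 1997; Heckman and Vytlacil, 2005; Kitagawa, 2015). These say that $v=0$.

A \emph{population} is a law for the path $(X_z)_{z\in\mathcal Z}$ with marginals $P_z$. A unit \emph{moves} at $t$ if $X_{t-}\ne X_t$. The move is \emph{compliance} if the treatment rises, \emph{defiance} if it falls, and a \emph{direct effect} if only the outcome changes. The last two are \emph{violations}. The \emph{flow} $J$ is the measure that gives the expected number of moves with $(t,X_{t-},X_t)$ in any set. Its restriction to violations is denoted by $V$.

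\begin{assumption}[Regular responses]\label{a:reg}
In case (C), we consider populations whose paths are right-continuous step functions, for which $J$ is finite, and for which the marginals of $J$ on $(t,X_{t-})$ and $(t,X_t)$ have densities with respect to $\nu\otimes\mu$.
\end{assumption}

In case (D) every flow is finite and has such densities. Remark~\ref{rem:limit} explains what remains true in case (C) without Assumption~\ref{a:reg}.

Between two consecutive violations, a path is untreated with one outcome and then treated with one outcome, although either part may be missing. Setting $Y_{0z}$ and $Y_{1z}$ equal to these outcomes gives potential outcomes under which exclusion and monotonicity fail only at the violations. We call this the \emph{completion} of the path.

Let $c_d(t,y)$ be the density of compliance at $t$ by units whose outcome, on the side of the margin where they have treatment $d$, is $y$. Define $e_d(t,y)$ in the same way for defiance. Our main parameter is
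\[
\theta(t)\equiv\frac{\int y\,c_1-\int y\,c_0}{\int c_1},
\]
the mean of $Y_{1t}-Y_{0,t-}$ among compliers at $t$. Under the completion, compliers satisfy exclusion across their own margin. Thus $\theta(t)$ is the LATE between $t-1$ and $t$ in case (D), and the MTE of the units entering treatment at $t$ in case (C).

\begin{definition}\label{def:cost}
An \emph{additive criterion} is a measurable function $\gamma(t,x,x')\in(0,\infty]$ on the set of violations. A population is \emph{least-cost} for $\gamma$ if $\int\gamma\,dV$ is finite and is as small as in any other population.
\end{definition}

\begin{example}[A tuition subsidy]
Let $Z$ be a randomized subsidy, $D$ enrollment, and $Y$ earnings. One researcher may count all violations equally ($\gamma=1$). Another may rule out defiance ($\gamma=\infty$) and charge $(y-y')^2$ for a direct effect. A third may consider income effects plausible only at low earnings and large subsidies, and make direct effects cheap there. We want the conclusions on which all such researchers agree.
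\end{example}

\section{Identification under random assignment}\label{sec:ra}

Consider a direct effect on a unit with treatment $d$. Call its \emph{inner} outcome the one before the margin if $d=1$, and the one after the margin if $d=0$. Call the other its \emph{outer} outcome. Let $l_d(t,y)$ and $r_d(t,y)$ be the densities of inner and outer outcomes under $V$. Accounting for the change in $f$ across a margin gives
\begin{equation}\label{eq:bal}
\Delta_d=c_d-e_d+r_d-l_d,\qquad d\in\{0,1\}.
\end{equation}
In case (D), violators cannot outnumber the units available. Put $n_1(t,y)\equiv f_{t-1}(1,y)$ and $n_0(t,y)\equiv f_t(0,y)$ in that case, and $n_d\equiv\infty$ in case (C). Note that $\Delta_d^-\le n_d$.

\begin{lemma}\label{lem:real}
Let $V$ be a finite measure on violations that has densities $(e_d,l_d,r_d)$. It is the violation flow of a population if and only if, for $d\in\{0,1\}$,
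\[
e_d+l_d\le n_d\qquad\text{and}\qquad \Delta_d+e_d+l_d-r_d\ge0 .
\]
In that case the left side of the second inequality equals $c_d$.
\end{lemma}

In case (C), any pair of complier densities of mass $\pi$ can therefore be supported by enough direct effects. Random assignment says nothing about the MTE beyond the support of the outcome, even when monotonicity is added.

\section{Identification under minimal violations}\label{sec:min}

Besides minimizing a cost, there are two natural ways to say that a population has no unnecessary violations.

\begin{definition}
A population with violation flow $V$ is \emph{minimal} if no population has a violation flow $V'\le V$ with $V'\ne V$.
\end{definition}

Consider the list of assumptions ``$V(B)\le r$,'' one for each measurable set $B$ and each $r\ge0$. Together they say that there are no violations. The maximal data-consistent sublists are exactly the lists of assumptions satisfied by minimal populations. Hence the parameter values of minimal populations form the misspecification robust bound of Li et al.\ (2024) for this list.

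\begin{definition}
A \emph{subpopulation} is obtained by weighting paths with a measurable function valued in $[0,1]$. A population \emph{conceals a violation} if, for some $s<u$ in $\mathcal Z$, some subpopulation has a positive mass of violations in $(s,u]$ although its marginals satisfy the LATE inequalities on $[s,u]$.
\end{definition}

K\'edagni et al.\ (2024) retain the LATE assumptions whenever the data do not reject them. Ruling out concealment applies the same rule to every group of units, observed or not, and every range of the instrument.

Two exchanges suggest what these notions imply. Suppose a treated unit has a direct effect from $y$ to $y'$, while a complier at the same margin enters treatment with outcome $y$. Exchanging their later responses removes that violation and leaves the data unchanged. So $l_d$ should vanish where $c_d>0$. Similarly, a defier can be removed if both of its outcomes occur among compliers at its margin. The theorem shows that these two exchanges yield all the restrictions.

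\begin{theorem}\label{thm:main}
Let Assumptions~\ref{a:ra}--\ref{a:reg} hold, and let $c_0,c_1,e_0,e_1$ be nonnegative integrable functions on $\mathcal T\times\mathcal Y$. The following are equivalent.
\begin{itemize}
\item[(i)] They are the complier and defier densities of a population that is least-cost for some additive criterion.
\item[(ii)] They are those of a minimal population.
\item[(iii)] They are those of a population that conceals no violation.
\item[(iv)] At each margin there is $q\ge0$ such that, for $d\in\{0,1\}$,
\begin{gather}
\int e_d=q,\qquad\int c_d=\pi+q,\qquad e_d\le n_d,\label{eq:a}\\
c_d\le(\Delta_d+e_d)^+,\qquad\qquad \int_{\{c_0>0\}}e_0+\int_{\{c_1>0\}}e_1\le q.\label{eq:b}
\end{gather}
\end{itemize}
In (i), the criterion can be chosen with values in $\{1,2,3,4\}$.
\end{theorem}

For polyhedra, the agreement between undominated points and minimizers of positive costs is classical (Arrow, Barankin, and Blackwell, 1953). The content of the theorem is the explicit condition (iv), which holds for arbitrary outcomes and for a continuum of margins.

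The theorem also covers falsification frontiers in the sense of Masten and Poirier (2021), provided their coordinates are finite expected costs $\int\gamma_j\,dV$ with $\gamma_j\ge0$ and $\sum_j\gamma_j>0$. A population on such a frontier is minimal. Hence (iv) describes the union of all the corresponding falsification adaptive sets.

Eliminating the defier densities leaves a single substantive inequality.

\begin{corollary}\label{cor:comp}
Under Assumptions~\ref{a:ra}--\ref{a:reg}, measurable functions $(c_0,c_1)$ are the complier densities of a minimal population if and only if, at each margin, $0\le c_d\le n_d+\Delta_d$, $\int c_0=\int c_1=\pi+q$ for some finite $q$, and
\begin{equation}\label{eq:one}
\sum_{d=0}^1\int_{\{c_d>0\}}(c_d-\Delta_d)^+\le q .
\end{equation}
Such functions always exist. All of them satisfy $0\le q\le v_0+v_1$ and
\begin{equation}\label{eq:tv}
\sup_B\left|\int_B\frac{c_d}{\pi+q}-\int_B\frac{\Delta_d^+}{\pi+v_d}\right|\le\frac{v}{\pi+v}.
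\end{equation}
\end{corollary}

Inequality \eqref{eq:tv} does not arise because violators are few. Under a quadratic cost, a least-cost population may give many units a small direct effect. The point is that the complier distributions are close to one another under every criterion.

Some relaxations are not expected costs, such as a uniform bound on direct effects. The next result relates our bound to them.

\begin{proposition}\label{prop:complete}
Under Assumptions~\ref{a:ra}--\ref{a:reg}, for every population with violation flow $V$ there is a minimal population with violation flow $V'\le V$.
\end{proposition}

Consequently, take any data-consistent restriction on $V$ that is preserved when $V$ is reduced. Its identified set intersects the set in Theorem~\ref{thm:main}, so the two cannot contradict each other.

\begin{remark}
Like any method of minimal relaxation, ours may miss the truth if the true population has violations that the data do not call for. By (iii), it gives the sharp identified set under the assumption that no violation is concealed. The sensitivity analyses of Noack (2021), Kwon and Roth (2024), and Duarte (2026) answer a complementary question, in which the researcher specifies how much violation to allow.
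\end{remark}

\section{Misspecification robust bounds on treatment effects}\label{sec:bounds}

In this section the support of $\mu$ is bounded, with endpoints $y_L$ and $y_U$. For $0\le m\le\pi+v_d$, let $\overline M_d(m)$ and $\underline M_d(m)$ be the largest and smallest values of $\int y\,k$ over functions with $0\le k\le\Delta_d^+$ and $\int k=m$. They are obtained by keeping the upper or lower tail of $\Delta_d^+$.

Inequality \eqref{eq:one} allows some complier mass to be placed outside $\Delta_d^+$. Up to $v_0$ can be so placed among the treated outcomes, and up to $v_1$ among the untreated outcomes. This leads to
\begin{align*}
\overline\theta&\equiv\max_{0\le a\le v_1,\ 0\le b\le v_0}\frac{\overline M_1(\pi+a)-\underline M_0(\pi+b)+b\,y_U-a\,y_L}{\pi+a+b},\\
\underline\theta&\equiv\min_{0\le a\le v_1,\ 0\le b\le v_0}\frac{\underline M_1(\pi+a)-\overline M_0(\pi+b)+b\,y_L-a\,y_U}{\pi+a+b}.
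\end{align*}
Call a measurable function of $t$ \emph{attainable} if it is the effect curve $\theta(\cdot)$ of a population that is least-cost for some additive criterion.

\begin{theorem}\label{thm:bounds}
Let Assumptions~\ref{a:ra}--\ref{a:reg} hold and let the outcome be bounded.
\begin{itemize}
\item[(a)] Every attainable curve satisfies $\underline\theta(t)\le\theta(t)\le\overline\theta(t)$.
\item[(b)] In case (C) with $\mu$ atomless, these bounds are sharp for the whole curve. Every measurable curve that lies strictly between them where they differ, and equals them elsewhere, is attainable.
\item[(c)] In case (C) with $\mathcal Y=\{0,1\}$ and $\mu$ counting measure, a measurable curve is attainable if and only if it takes values in $\{m_1-m_0:m_d\in I_d\}$, where
\[
I_d\equiv\left[\frac{\Delta_d(t,1)}{\pi+v},\ \frac{\Delta_d(t,1)+v}{\pi+v}\right]\cap[0,1].
\]
\item[(d)] In either case and for any $\mu$, a measurable curve is attainable under a criterion that rules out defiance if and only if it takes values in
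\[
\big[\underline M_1(\pi)-\overline M_0(\pi),\ \overline M_1(\pi)-\underline M_0(\pi)\big].
\]
\end{itemize}
\end{theorem}

Where $v(t)=0$, each of these sets is the single point $\int y(\Delta_1-\Delta_0)/\pi$, the Wald or local IV estimand. Klein (2010) and Sigstad (2024) study what methods based on that estimand recover when monotonicity fails and exclusion holds. Theorem~\ref{thm:bounds} lets both fail, and replaces the estimand where the data refute its interpretation.

\begin{remark}[Direct effects that vary smoothly]\label{rem:limit}
The MTE can also be defined as a limit of LATEs, which avoids Assumption~\ref{a:reg}. In case (C), treat $\{t,t+h\}$ as a binary instrument and take the LATE of a least-cost population, for any criterion, possibly changing with $h$. For almost every $t$, all limit points as $h\downarrow0$ lie in $[\underline\theta(t),\overline\theta(t)]$.
\end{remark}

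\begin{remark}[Discrete instruments]\label{rem:disc}
In case (D), part (a) ignores the constraint $c_d\le n_d+\Delta_d$ and need not be sharp. Corollary~\ref{cor:comp} gives the sharp set. If $\mu$ is atomless, the set of values of $\theta(t)$ is unchanged when the integrand in \eqref{eq:one} is replaced by $c_dn_d/(n_d+\Delta_d)$ on $\{\Delta_d<0\}$. The constraints are then convex, and the sharp set is an interval.
\end{remark}

\subsection{Numerical illustration}

Let $Z\in[0.3,0.5]$ be the propensity score, let $\mu$ be Lebesgue measure on $[0,1]$, and let
\[
f_z(1,y)=0.3+(z-0.3)(4y-1),\qquad f_z(0,y)=0.5+2(0.5-z)(1-y).
\]
Then $\pi=1$, $\Delta_1=4y-1$, and $\Delta_0=2(1-y)$. The model fails at every margin, with $v_1=1/8$ and $v_0=0$. Table~\ref{tab} reports the implied MTE. Dropping exclusion loses all information. By contrast, all additive criteria agree that the effect is positive and below the local IV estimand.

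\begin{table}[h]
\centering
\begin{tabular}{lc}
\toprule
Approach & MTE\\
\midrule
Local IV estimand & $0.500$\\
Random assignment and monotonicity & $(-1,\ 1)$\\
All additive criteria that rule out defiance & $[0.388,\ 0.458]$\\
All additive criteria & $[0.343,\ 0.459]$\\
\bottomrule
\end{tabular}
\caption{Bounds in the illustration, with rounded endpoints}\label{tab}
\end{table}

\section{Identification under wider classes of criteria}\label{sec:wide}

An additive criterion sees only realized responses. For example, a unit that leaves treatment and later returns with a different outcome is charged only for its defiance. To charge for every failure of exclusion, consider the latent state $\Lambda_z\equiv(D_z,Y_{0z},Y_{1z})$. In case (C), take it to be a right-continuous step function with a finite expected number of jumps.

A \emph{latent criterion} assigns a measurable cost in $(0,\infty]$ to each $(t,\Lambda_{t-},\Lambda_t)$ in which treatment falls or a potential outcome changes, and adds these costs over margins. With a binary instrument, this is an arbitrary function of all six potential variables that vanishes exactly for units satisfying exclusion and monotonicity.

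\begin{proposition}\label{prop:latent}
Under Assumptions~\ref{a:ra}--\ref{a:reg}, consider a law of latent paths that minimizes a latent criterion, with finite expected cost, among the laws consistent with the data. Suppose that either
\begin{itemize}
\item[(1)] the instrument is binary, or
\item[(2)] for each $d$, the units with a constant latent state and treatment $d$ have an outcome density that is positive $\mu$-almost everywhere.
\end{itemize}
Then its complier and defier densities satisfy Theorem~\ref{thm:main}(iv). Conversely, all densities that satisfy (iv) arise from a minimizer of some latent criterion.
\end{proposition}

With a binary instrument, then, no restriction on the form of the cost is needed. One might hope for the same with more instrument values. The opposite is true.

\begin{theorem}\label{thm:collapse}
Let Assumptions~\ref{a:ra} and~\ref{a:ord}(D) hold with $K\ge3$. Suppose that $\mu$ is atomless, that $0<\mathbb P(D=1\mid Z=z)<1$ for all $z$, and that $v(t)>0$ for some $t$. Fix any population $Q^*$, any finite measurable partition $\mathcal P$ of $\mathcal X$, and any $\varepsilon>0$.

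There is a measurable cost $\Gamma$ on $\mathcal X^K$ that takes finitely many values, is zero on paths without violations, is positive on all others, and has the following property. The minimum of $\mathbb E_Q[\Gamma]$ over populations is attained, and every minimizer $Q$ satisfies
\[
\sum_{C\in\mathcal P^K}|Q(C)-Q^*(C)|\le\varepsilon .
\]
\end{theorem}

If the outcome is bounded, a fine partition forces the LATEs of every minimizer arbitrarily close to those of $Q^*$. This holds however small the rejection is. With three or more values, an instruction to deviate minimally thus adds nothing to random assignment until the class of costs is restricted.

One could instead try to strengthen our requirement, by ruling out concealment for every pair of instrument values and not only for ranges. This would be the most direct combination with Sun and W\"uthrich (2022), but it can leave no population at all.

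\begin{example}
Let the outcome be binary and $K=4$. In the order $(d,y)=(0,0),(0,1),(1,0),(1,1)$, let
\[
P_0=(.5,.5,0,0),\quad P_1=(.5,.1,.4,0),\quad P_2=(.5,0,0,.5),\quad P_3=(0,0,.5,.5).
\]
The instrument pairs $(0,1)$, $(0,2)$, $(1,3)$, and $(2,3)$ each satisfy the LATE inequalities. If the first two pairs are valid, every unit treated at $z=1$ has outcome $1$ at $z=0$, and hence is treated at $z=2$. The last two pairs then require its outcome at $z=3$ to be both $0$ and $1$. This is an instance of the gap between stochastic and realizable monotonicity studied by Fill and Machida (2001).
\end{example}

\section{Conclusion}\label{sec:conc}

After the LATE assumptions are rejected, a researcher need not choose among additive measures of violation. Under Assumptions~\ref{a:ra}--\ref{a:reg}, the complier distributions supported by any of them are described by inequality \eqref{eq:one}. For a continuous instrument and an outcome that is binary, or bounded and atomless, this yields sharp closed-form bounds on the MTE. Theorem~\ref{thm:collapse} shows that some restriction on the measure is necessary beyond binary instruments.

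Three questions remain. We have not characterized latent criteria with a nonbinary instrument when condition (2) of Proposition~\ref{prop:latent} fails. We have not considered multivalued treatments. Nor have we developed inference, which Hounyo (2026) studies for finite lists of relaxations.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Aliprantis, C., and K. Border (2006). \emph{Infinite Dimensional Analysis}, 3rd ed. Springer.

Apfel, N., and F. Windmeijer (2022). The generalized falsification adaptive set for violations of the exclusion restriction and exogeneity. arXiv:2212.04814.

Arrow, K., E. Barankin, and D. Blackwell (1953). Admissible points of convex sets. In \emph{Contributions to the Theory of Games II}. Princeton University Press.

Balke, A., and J. Pearl (1997). Bounds on treatment effects from studies with imperfect compliance. \emph{Journal of the American Statistical Association} 92.

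Dahl, C., M. Huber, and G. Mellace (2023). It is never too LATE: A new look at local average treatment effects with or without defiers. \emph{Econometrics Journal} 26.

de Chaisemartin, C. (2017). Tolerating defiance? Local average treatment effects without monotonicity. \emph{Quantitative Economics} 8.

Duarte, G. (2026). A general approach for assessing sensitivity to violations of causal assumptions. arXiv:2611.02239.

Feller, W. (1940). On the integro-differential equations of purely discontinuous Markoff processes. \emph{Transactions of the American Mathematical Society} 48.

Fill, J., and M. Machida (2001). Stochastic monotonicity and realizable monotonicity. \emph{Annals of Probability} 29.

Heckman, J., and E. Vytlacil (2005). Structural equations, treatment effects, and econometric policy evaluation. \emph{Econometrica} 73.

Horowitz, J., and C. Manski (1995). Identification and robustness with contaminated and corrupted data. \emph{Econometrica} 63.

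Hounyo, U. (2026). Inference after model refutation: Uniform post-relaxation inference for partially identified models. arXiv:2611.15552.

Imbens, G., and J. Angrist (1994). Identification and estimation of local average treatment effects. \emph{Econometrica} 62.

Imbens, G., and D. Rubin (1997). Estimating outcome distributions for compliers in instrumental variables models. \emph{Review of Economic Studies} 64.

Kechris, A. (1995). \emph{Classical Descriptive Set Theory}. Springer.

K\'edagni, D., H. Wu, and Y. Cui (2024). Robust identification in randomized experiments with noncompliance. arXiv:2408.03530.

Kitagawa, T. (2015). A test for instrument validity. \emph{Econometrica} 83.

Klein, T. (2010). Heterogeneous treatment effects: Instrumental variables without monotonicity? \emph{Journal of Econometrics} 155.

Kwon, S., and J. Roth (2024). Testing mechanisms. arXiv:2404.11739.

Lee, D. (2009). Training, wages, and sample selection: Estimating sharp bounds on treatment effects. \emph{Review of Economic Studies} 76.

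Li, L., D. K\'edagni, and I. Mourifi\'e (2024). Discordant relaxations of misspecified models. \emph{Quantitative Economics} 15.

Liao, M. (2020). Estimating economic models with testable assumptions: Theory and applications. arXiv:2002.10415.

Masten, M., and A. Poirier (2021). Salvaging falsified instrumental variable models. \emph{Econometrica} 89.

Noack, C. (2021). Sensitivity of LATE estimates to violations of the monotonicity assumption. arXiv:2106.06421.

Sigstad, H. (2024). Marginal treatment effects and monotonicity. arXiv:2404.03235.

Sun, Z., and K. W\"uthrich (2022). Pairwise valid instruments. arXiv:2203.08050.

Villani, C. (2009). \emph{Optimal Transport: Old and New}. Springer.
\par}

\appendix

\section{Proof of Lemma \ref{lem:real}}

\emph{Necessity.} Let $o_t(x)$ and $i_t(x)$ be the densities of $(t,X_{t-})$ and $(t,X_t)$ under $J$. Write $\one_B(X_u)-\one_B(X_s)$ as a sum over the moves in $(s,u]$ and take expectations. This gives
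\begin{equation}\label{eq:io}
\dot f=i-o,
\end{equation}
which is \eqref{eq:bal}. In case (D), the units counted by $e_1+l_1$ have response $(1,y)$ at $t-1$, and those counted by $e_0+l_0$ have response $(0,y)$ at $t$. Hence $e_d+l_d\le n_d$.

\emph{Sufficiency.} Define $c_d$ by \eqref{eq:bal}. Since $\int e_0=\int e_1$ and $\int l_d=\int r_d$, we have $\int c_0=\int c_1>0$. Add to $V$ compliance from $(0,y_0)$ to $(1,y_1)$ with density $c_0(t,y_0)c_1(t,y_1)/\int c_1$. The resulting finite measure $J$ satisfies \eqref{eq:io}.

In case (D), add at each margin units that stay at $(d,y)$, with density $n_d-e_d-l_d$. By \eqref{eq:bal}, this gives a coupling of $P_{t-1}$ and $P_t$. The Markov chain with these consecutive couplings is the required population.

In case (C), we use the minimal jump process of Feller (1940). Let $\kappa(t,x,dx')$ be the conditional law of the destination under $J$, and let $\lambda\equiv o/f$. For almost every $x$, the function $t\mapsto f_t(x)$ is continuous and positive on a compact interval, so $t\mapsto\lambda_t(x)$ is integrable. Set $\lambda=0$ at the other $x$. Put $G_{s,t}(x)\equiv\exp(-\int_s^t\lambda_\tau(x)\,d\tau)$. Solving $\dot f=i-\lambda f$ gives
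\[
f_t=f_{z_0}G_{z_0,t}+\int_{z_0}^t i_sG_{s,t}\,ds .
\]
Start a process from $P_{z_0}$ and let it jump at rate $\lambda$ to a state drawn from $\kappa$. Let $f^k_t$ be the density of its state at $t$ on the event that at most $k$ jumps have occurred. Then $f_t^0=f_{z_0}G_{z_0,t}\le f_t$.

Suppose $f^k\le f$. The flow of the first $k+1$ jumps is $(f^k/f)J\le J$, so their destinations have a density $i^k\le i$. Therefore
\[
f_t^{k+1}=f_{z_0}G_{z_0,t}+\int_{z_0}^t i^k_sG_{s,t}\,ds\le f_t .
\]
By induction, the expected number of jumps is at most the mass of $J$, so it is finite. Thus $f_t^k$ increases to a probability density bounded by $f_t$, which must equal $f_t$. The process has marginals $P_z$ and flow $J$. \qed

\section{Proofs for Section \ref{sec:min}}

Given functions $(c_0,c_1)$, call a violation at $t$ \emph{maskable} if it is either
\begin{itemize}
\item a direct effect at treatment $d$ whose inner outcome $y$ has $c_d(t,y)>0$, or
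\item defiance from $(1,y_1)$ to $(0,y_0)$ with $c_1(t,y_1)>0$ and $c_0(t,y_0)>0$.
\end{itemize}

\begin{lemma}\label{lem:mask}
(a) If $V$ gives no mass to violations that are maskable for the population's own complier densities, then (iv) holds.

(b) Consider a set of units that each move at most once in $(s,u]$, with complier densities $(c_0',c_1')$ there. Suppose a positive mass of their violations in $(s,u]$ is maskable for $(c'_0,c'_1)$. Then some subpopulation of these units has a positive mass of violations in $(s,u]$ and satisfies the LATE inequalities on $[s,u]$.
\end{lemma}

\begin{proof}
(a) Condition \eqref{eq:a} holds in every population by Lemma~\ref{lem:real}. On $\{c_d>0\}$ we have $l_d=0$, so $c_d=\Delta_d+e_d-r_d\le\Delta_d+e_d$. Almost every instance of defiance satisfies $\one\{c_0(t,y_0)>0\}+\one\{c_1(t,y_1)>0\}\le1$. Integrating gives the second inequality in \eqref{eq:b}.

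(b) Let $e'_d$ and $l'_d$ be the densities of the maskable violations. Put $\rho_d\equiv\min\{1,c'_d/(e'_d+l'_d)\}$, with $\rho_d=1$ where the denominator vanishes. It is positive on $\{c'_d>0\}$. Weight each of these units according to its move in $(s,u]$: by $1$ for compliance, by $\rho_d(t,y)$ for a maskable direct effect with inner outcome $y$, and by $\rho_0(t,y_0)\rho_1(t,y_1)$ for maskable defiance. All other units receive weight $0$.

This subpopulation has a positive mass of violations. Mark its densities with a superscript $w$. On $(s,u]$ we have $e_d^w+l_d^w\le\rho_d(e'_d+l'_d)\le c'_d=c_d^w$. Identity \eqref{eq:bal} applies to any subpopulation, so $\Delta^w_d\ge0$ there.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\emph{(i) implies (ii).} Since $\gamma>0$ and the cost is finite, a smaller violation flow would cost strictly less.

\emph{(ii) implies (iii).} Suppose a subpopulation with weight $w$ conceals a violation on $[s,u]$. Then $\Delta_d^w\ge0$ on $(s,u]$. Subtract its violations in $(s,u]$ from $V$. The first condition of Lemma~\ref{lem:real} is preserved. On $(s,u]$, the left side of the second becomes
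\[
c_d-(e_d^w+l_d^w-r_d^w)=(c_d-c_d^w)+\Delta_d^w\ge0 .
\]
So the smaller measure belongs to a population, and the original population is not minimal.

\emph{(iii) implies (iv).} By Lemma~\ref{lem:mask}(a), it suffices to show that a positive mass of maskable violations leads to concealment. In case (D), apply Lemma~\ref{lem:mask}(b) to all units and a range $[t-1,t]$ on which this mass is positive.

In case (C), divide $\mathcal T$ into $2^k$ equal half-open intervals. Let $J^k$ be the flow of moves that are the unit's only move in their interval, with violation flow $V^k$ and complier densities $c^k_d$. Each path has finitely many moves, so $J^k\uparrow J$ and $c^k_d\uparrow c_d$. Because $V$ has marginal densities, the sets of violations that are maskable for $(c_0^k,c_1^k)$ increase, up to a $V$-null set, to the maskable set for $(c_0,c_1)$. Hence the $k$th set has positive $V^k$-mass for some $k$, and so has positive mass within one interval. Apply Lemma~\ref{lem:mask}(b) to the units that move exactly once in that interval.

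\emph{(iv) implies (i).} We first construct a population. Let $r_d$ and $l_d$ be the positive and negative parts of $\Delta_d+e_d-c_d$. They have equal mass by \eqref{eq:a} and disjoint supports. Couple them independently at each margin to obtain a flow of direct effects. By \eqref{eq:b}, $l_d=0$ on $\{c_d>0\}$. On $\{c_d=0\}$ we have $e_d+l_d=\max\{e_d,-\Delta_d\}$. Thus $e_d+l_d\le n_d$ everywhere.

Next, where $q>0$, couple $e_0$ and $e_1$ as follows. Put $\alpha_d\equiv\int_{\{c_d>0\}}e_d$ and draw $U$ uniformly on $[0,q]$. Draw $y_0$ from $e_0$ conditioned on $\{c_0>0\}$ if $U<\alpha_0$, and conditioned on $\{c_0=0\}$ otherwise. Draw $y_1$ from $e_1$ conditioned on $\{c_1>0\}$ if $U>q-\alpha_1$, and conditioned on $\{c_1=0\}$ otherwise. Give this law mass $q$. Since $\alpha_0+\alpha_1\le q$, the resulting defiance is never maskable. These constructions are measurable in $t$, and Lemma~\ref{lem:real} gives a population with densities $c_d$ and $e_d$.

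We now construct the criterion. Define
\[
h_d\equiv\one\{c_d=0\}+\one\{l_d>0\},\qquad H_t(1,y)\equiv h_1(t,y),\qquad H_t(0,y)\equiv-h_0(t,y).
\]
For a move, let $\sigma(t,x,x')\equiv H_t(x)-H_t(x')$. For a violation, let $\gamma\equiv\max\{\sigma,1\}\in\{1,2,3,4\}$. Compliance has $\sigma=-h_0-h_1\le0$. So, by \eqref{eq:io}, any population with flows $\tilde J$ and $\tilde V$ satisfies
\begin{equation}\label{eq:dual}
\int\gamma\,d\tilde V\ \ge\ \int\sigma\,d\tilde V\ \ge\ \int\sigma\,d\tilde J\ =\ -\sum_{d=0}^1\iint h_d\Delta_d\,d\mu\,d\nu .
\end{equation}
The right side is the same for all populations.

In the population we constructed, compliance has $\sigma=0$, because $h_d=0$ on $\{c_d>0\}$. Defiance has $\sigma=h_0+h_1\ge1$, because it is not maskable. For a direct effect, $\sigma$ is $h_d$ at the inner outcome, which is $2$, minus $h_d$ at the outer outcome, which is at most $1$. Hence both inequalities in \eqref{eq:dual} are equalities, and this population is least-cost. \qed

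\subsection{Proof of Corollary \ref{cor:comp}}

Write $g_d\equiv\int_{\{c_d>0\}}(c_d-\Delta_d)^+$. If $\int c_d=\pi+q$, then
\begin{equation}\label{eq:g}
g_d=q+\int_{\{c_d=0\}}\Delta_d+\int_{\{c_d>0\}}(\Delta_d-c_d)^+\ \ge\ q-\int_{\{c_d=0\}}\Delta_d^-\ \ge\ q-v_d .
\end{equation}
In particular, \eqref{eq:one} implies $0\le q\le v_0+v_1$, which makes $c_d$ integrable over $(t,y)$.

Suppose (iv) holds. Then $c_d\le n_d+\Delta_d$, and $e_d\ge(c_d-\Delta_d)^+$ on $\{c_d>0\}$. So \eqref{eq:one} follows from \eqref{eq:b}.

Conversely, set $e_d=(c_d-\Delta_d)^+$ on $\{c_d>0\}$. On $\{c_d=0\}$, let $e_d$ be the multiple of $\Delta_d^-$ with mass $q-g_d\ge0$. By \eqref{eq:g}, the multiple is at most one. Then (iv) holds. For existence, take $q=0$ and $c_d=\pi\Delta_d^+/(\pi+v_d)$.

Finally, put $b\equiv g_1$ and $a\equiv q-g_1$. By \eqref{eq:one} and \eqref{eq:g}, we have $g_0\le a\le v_1$ and $0\le b\le v_0$. The function $\min\{c_d,\Delta_d^+\}$ has mass at least $\pi+q-g_d$. So there are functions $k_d$ with
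\begin{equation}\label{eq:k}
0\le k_d\le\min\{c_d,\Delta_d^+\},\qquad\int k_1=\pi+a,\qquad\int k_0=\pi+b,\qquad a+b=q .
\end{equation}
For $d=1$, the two probability densities in \eqref{eq:tv} therefore share mass at least
\[
\frac{\pi+a}{\max\{\pi+a+b,\ \pi+v_1\}}\ge\frac{\pi}{\pi+v}.
\]
The case $d=0$ is symmetric. \qed

\subsection{Proof of Proposition \ref{prop:complete}}

Consider the functions $\rho\in L^\infty(V)$ with $0\le\rho\le1$ for which $\rho V$ satisfies Lemma~\ref{lem:real}. They include $\rho=1$. The first condition of the lemma holds automatically. Integrated over any measurable subset of $\mathcal T\times\mathcal Y$, the second is a weak* continuous affine inequality in $\rho$. The set is therefore weak* compact, and $\int\rho\,dV$ attains its minimum on it. A population corresponding to a minimizer is minimal. \qed

\section{Proofs for Section \ref{sec:bounds}}

We use Lyapunov's theorem in the following form. Given finitely many finite atomless signed measures $m_j$ and a measurable $\varphi$ valued in $[0,1]$, there is a set $B$ with $m_j(B)=\int\varphi\,dm_j$ for all $j$.

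\subsection{Proof of Theorem \ref{thm:bounds}}

By Theorem~\ref{thm:main}, the attainable curves are those generated by the densities in Corollary~\ref{cor:comp}.

(a) By \eqref{eq:k}, $c_1-k_1$ is nonnegative with mass $b$, and $c_0-k_0$ is nonnegative with mass $a$. Hence
\[
\underline M_1(\pi+a)+b\,y_L\le\int y\,c_1\le\overline M_1(\pi+a)+b\,y_U .
\]
The same holds for $c_0$ with $a$ and $b$ interchanged. Subtract and divide by $\pi+a+b$.

(b) For each integer $j\ge1$, choose probability densities $u^+$ and $u^-$ concentrated within $1/j$ of $y_U$ and $y_L$, respectively. Let $B_j$ be the union of these two neighborhoods. Put $\epsilon_d\equiv\int_{B_j}\Delta_d^-$ if $v_0v_1>0$, and $\epsilon_0=\epsilon_1=0$ otherwise. Since $\mu$ is atomless, $\epsilon_d\to0$ as $j\to\infty$.

Let $k_d^+(m)$ and $k_d^-(m)$ be the upper and lower tails of $\Delta_d^+$ with mass $m$. For large $j$, the parameter set
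\[
\epsilon_0\le a\le v_1-\epsilon_1,\qquad\epsilon_1\le b\le v_0-\epsilon_0,\qquad0\le\omega\le1
\]
is nonempty. On it, define
\[
c_1^\pm\equiv k_1^\pm(\pi+a+\epsilon_1)+(b-\epsilon_1)u^\pm,\qquad c_0^\pm\equiv k_0^\pm(\pi+b+\epsilon_0)+(a-\epsilon_0)u^\pm,
\]
and let $c_1\equiv\omega c_1^++(1-\omega)c_1^-$ and $c_0\equiv\omega c_0^-+(1-\omega)c_0^+$. Both have mass $\pi+a+b$.

If $v_0v_1>0$, then $g_1\le(b-\epsilon_1)+\int_{B_j}\Delta_1^-=b$, and likewise $g_0\le a$. If $v_0=0$, then $b=0$ and $g_1=0$, while $\Delta_0\ge0$ gives $g_0\le a$. The case $v_1=0$ is symmetric. So \eqref{eq:one} holds with $q=a+b$, and the upper bound on $c_d$ is vacuous in case (C).

The resulting effect is continuous in $(a,b,\omega)$, so its range is a compact interval. As $j\to\infty$, its endpoints converge to $\underline\theta$ and $\overline\theta$. At each $t$, the target value thus lies in the range for some $j$, and we take the least such $j$. The effect and the endpoints of the parameter set are measurable in $t$. By Filippov's theorem (Aliprantis and Border, 2006, Chapter 18), parameters that reach the target can be chosen measurably. Corollary~\ref{cor:comp} now applies.

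(c) Let $\rho_d\equiv c_d/(\pi+q)$. The condition $\rho_d(1)\in I_d$ is equivalent to
\begin{equation}\label{eq:bin}
(\pi+v)\rho_d\ge\Delta_d\quad\text{at both outcome values.}
\end{equation}
We have $g_d\le q$. If $c_d$ vanishes at one value, the equality in \eqref{eq:g} gives $\Delta_d\le0$ there. Then $\Delta_d=\pi+v_d$ at the other value, and \eqref{eq:bin} holds. If $c_d$ is positive at both values, \eqref{eq:g} gives $c_d\ge\Delta_d$ and $g_d=q$. Then $g_{1-d}=0$, so $q\le v_{1-d}\le v$, and \eqref{eq:bin} holds again.

Conversely, given probability vectors satisfying \eqref{eq:bin}, take $q=v$ and $c_d=(\pi+v)\rho_d\ge\Delta_d^+$. Then $g_d\le q$ for both $d$. For a $d$ with $v_d=v$, equality of masses forces $c_d=\Delta_d^+$, so $g_d=0$. Hence \eqref{eq:one} holds. This $I_d$ is a single point, so the curve determines $\rho_0$ and $\rho_1$ measurably.

(d) Without defiers, $q=0$, and Corollary~\ref{cor:comp} reduces to $0\le c_d\le\Delta_d^+$ and $\int c_d=\pi$. Mixtures of the upper and lower tails give exactly the stated interval. A least-cost population without defiers remains least-cost when the cost of defiance is raised to infinity. \qed

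\subsection{Proofs of Remarks \ref{rem:limit} and \ref{rem:disc}}

For almost every $t$, $(f_{t+h}-f_t)/h\to\dot f_t$ in $L^1$, by Lebesgue's differentiation theorem for Bochner integrals. The bounds $\underline\theta$ and $\overline\theta$ are unchanged when $(\Delta_0,\Delta_1)$ is rescaled. They are also continuous in $L^1$ where $\pi>0$, because
\[
\overline M_d(m)=\min_{\tau\in[y_L,y_U]}\Big\{\tau m+\int(y-\tau)^+\Delta_d^+\Big\},
\]
with a similar formula for $\underline M_d$. Remark~\ref{rem:limit} follows from Theorem~\ref{thm:bounds}(a) applied to the binary instrument.

For Remark~\ref{rem:disc}, write $w\equiv n_d+\Delta_d$, and note that $c_d=0$ where $w=0$. On $\{\Delta_d<0,\ w>0\}$ we have $c_dn_d/w\le(c_d-\Delta_d)\one\{c_d>0\}$, with equality if $c_d\in\{0,w\}$. On this set, apply Lyapunov's theorem with $\varphi=c_d/w$ to the measures with densities $w$, $yw$, and $n_d$. Replacing $c_d$ there by $w\one_B$ preserves its mass and first moment, and makes the original integral equal to the convex one. \qed

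\section{Proof of Proposition \ref{prop:latent}}

We first arrange that the flow of units with exactly one latent jump has the same null sets as $J$. Under (1) this is automatic.

Under (2), consider a unit that passes through latent states $\Lambda^0,\dots,\Lambda^k$, $k\ge2$, with responses $x^0,\dots,x^k$. Take it together with $k-1$ constant units whose responses are $x^1,\dots,x^{k-1}$. Replace these $k$ units by $k$ others, of which the $j$th jumps only once, from $\Lambda^{j-1}$ to $\Lambda^j$, at the original margin. At every $z$ the collection of responses is unchanged. So are the flow and the cost.

Let $\beta(x)>0$ be the density of the responses of constant units. Let $m(x)$ be the density of the expected number of intermediate responses $x^1,\dots,x^{k-1}$. It exists because that expected number is finite and, in case (C), each such response is held at a rational $z$. Apply the replacement to the fraction $\min\{1,\min_{0<j<k}\beta(x^j)/m(x^j)\}$ of each unit. This fraction is positive and uses no more constant units than are available. We obtain another minimizer with the desired property.

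Suppose (iv) fails. By Lemma~\ref{lem:mask}(a), maskable violations have positive mass. Apply Lemma~\ref{lem:mask}(b) to the single-jump units and the whole of $\mathcal Z$. It gives a subpopulation with positive cost and $\Delta_d^w\ge0$ at all margins. Replace this subpopulation by three groups:
\begin{itemize}
\item always-takers, distributed as its treated units at the lowest $z$;
\item never-takers, distributed as its untreated units at the highest $z$;
\item compliers, with density $\Delta^w_0(t,y_0)\Delta^w_1(t,y_1)/\int\Delta_1^w$, where $0/0=0$.
\end{itemize}
With constant potential outcomes, these groups have the same marginals and no cost. This contradicts optimality.

For the converse, take the population and the criterion $\gamma$ from Theorem~\ref{thm:main}(i). Charge $\gamma$ when the response move is a violation, and $1$ for any other change in a potential outcome. Every latent law costs at least its own $\int\gamma\,dV$, and the completion of the given population attains the minimum of that integral. \qed

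\section{Proof of Theorem \ref{thm:collapse}}

Call a path $x=(x_0,\dots,x_{K-1})$ \emph{valid} if it has no violation. Call a function of the form $\sum_z\phi_z(x_z)$, with bounded $\phi_z$, a \emph{score}. A score has the same mean in every population. We construct a score that is nonpositive on valid paths and nonnegative almost surely in a population close to $Q^*$. Fix $\eta\in(0,1)$ with $(2K+12)\eta\le\varepsilon$.

\paragraph{Step 1: using the rejection.}
We find an instrument value $m$ with $0<m<K-1$, a set $W$ of treated responses, sets $E_z$ with a common mass $P_z(E_z)=\alpha$, and a score $R$ with finitely many values, such that:
\begin{itemize}
\item[(A)] $R\le0$ on valid paths, and $R\ge\one_W(x_m)$ on $\prod_zE_z^c$;
\item[(B)] $R\ge0$ almost surely under some coupling $Q^0$ of the restrictions of the $P_z$ to the $E_z$;
\item[(C)] $E_{m-1}$ contains only treated responses, and the treated responses in $E_{m+1}$ lie in $W$;
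\item[(D)] $P_m(W\setminus E_m)>0$, and $P_z(W\cup E_z)\le\eta$ for all $z$.
\end{itemize}
Reversing the instrument and interchanging the treatments preserves validity. So we may assume that $P_j(A)>P_{j+1}(A)$ for some $j$ and some set $A$ of treated responses. We can make $A$ as small as we wish under every $P_z$, since the strict inequality survives on some piece of any finite partition. The sets $E_z$ not specified below are arbitrary sets of mass $\alpha$. By Lyapunov's theorem, these sets and the treated or untreated sets chosen below can be taken small under every $P_z$ when $\alpha$ is small.

If $j\ge1$, take $m=j$, $W=A$, $\alpha=P_{m+1}(A)$, and $R=\one_A(x_m)-\one_A(x_{m+1})$. Let $E_{m+1}=A$, let $E_m\subset A$, and let $E_{m-1}$ consist of treated responses. Then $R=0$ on $\prod_zE_z$, and (A)--(D) hold.

If $j=0$, take $m=1$. Choose a small set $T$ of treated responses, disjoint from $A$, with $P_1(T)>0$ and $\alpha\equiv P_1(A)+P_2(T)\le P_0(A)$. Let $W=A\cup T$ and
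\[
R=\one_A(x_0)-\one_A(x_1)+\one_T(x_1)-\one_T(x_2).
\]
Choose sets $U_1$ and $U_2$ of untreated responses with $P_1(U_1)=P_2(T)$ and $P_2(U_2)=P_1(A)$. Let $E_0\subseteq A$, $E_1=A\cup U_1$, and $E_2=T\cup U_2$. Let $Q^0$ pair $x_1\in A$ with $x_2\in U_2$, and $x_1\in U_1$ with $x_2\in T$. Then $R=0$ under $Q^0$, and (A)--(D) hold.

\paragraph{Step 2: the score.}
Refine $\mathcal P$ so that $W$ is a union of cells. Let $\beta\equiv P_m(W\setminus E_m)$, so that $\alpha+\beta\le\eta$. Put $r\equiv1-\beta/(1-\alpha)\in(0,1)$, and choose $N\ge1$ with $r^N\le\eta$. Repeated use of Lyapunov's theorem gives a labeling $\ell:\mathcal X\to\{0,\dots,N\}$ with
\[
P_z\big((B\setminus E_z)\cap\{\ell\le n\}\big)=r^{N-n}P_z(B\setminus E_z)
\]
for all $z$, all $0\le n\le N$, and all $B\in\mathcal P$. Define
\[
\psi_m\equiv(3^\ell-1)\one_{W^c},\qquad\psi_z\equiv(3^\ell-1)\one_{(W\cup E_z)^c}\quad\text{for }z=m\pm1,
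\]
and
\[
S\equiv2\cdot3^NR+\psi_m(x_m)-\psi_{m-1}(x_{m-1})-\psi_{m+1}(x_{m+1}).
\]
On a valid path, $x_m=x_{m-1}$ if $x_m$ is untreated, and $x_m=x_{m+1}$ if it is treated. By (C), the two corresponding $\psi$ terms cancel. Hence $S\le0$ on valid paths. Moreover, $S\le-2$ on valid paths outside the event
\[
F\equiv\big\{x_z\in W\cup E_z\cup\{\ell=0\}\text{ for }z=m-1\text{ or }z=m+1\big\}.
\]
This event has probability at most $4\eta$ in every population.

\paragraph{Step 3: a population with $S\ge0$.}
The population has three parts. The first is $Q^0$. There $R\ge0$ and $\psi_{m\pm1}=0$, so $S\ge0$.

For the second, let $E'_m\equiv W\setminus E_m$ and $E'_z\equiv\{\ell=N\}\setminus E_z$ for $z\ne m$. Each $E'_z$ has $P_z$-mass $\beta$. Couple these sets independently. There $R\ge1$ by (A), so $S\ge0$.

The third part uses the remainder $(E_z\cup E'_z)^c$, on which cell and label are independent under $P_z$. At $z=m$ the label has distribution function $r^{N-n}$, with probabilities denoted by $\lambda_n$. At $z\ne m$ it has distribution function $r^{N-1-n}$ on $\{0,\dots,N-1\}$. This is the law of $(n-1)^+$ when $n$ is drawn from $\lambda$.

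Multiply $Q^*(C)$, for $C=\prod_zC_z\in\mathcal P^K$, by the product over $z$ of the share of $P_z(C_z)$ that lies in the remainder. This removes mass at most $K\eta$ and leaves marginals no larger than the cell masses of the remainders. Fill the shortfall with a product measure. We obtain weights $p(C)$ with exactly those marginals and with
\[
\sum_C|p(C)-Q^*(C)|\le2K\eta .
\]
Split each remainder into disjoint sets $B_z^{C,n}\subseteq C_z$ of $P_z$-mass $p(C)\lambda_n$, with label $n$ if $z=m$ and label $(n-1)^+$ otherwise. Call $\prod_zB_z^{C,n}$ a \emph{box}, and couple independently within each box. On a box, $R\ge0$ and $x_m\notin W$, so
\[
S\ge(3^n-1)-2\big(3^{(n-1)^+}-1\big)\ge0 .
\]
The three parts form a population $Q^1$ that puts mass at most $\eta$ outside the boxes.

\paragraph{Step 4: the cost.}
Set $\Gamma=0$ on valid paths. On all other paths set
\[
\Gamma\equiv S^++\eta+\one\{x\text{ lies in no box}\}.
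\]
There is a Polish topology on $\mathcal X$, with the same Borel sets, in which the set of treated responses and the finitely many sets used above are both open and closed (Kechris, 1995, Section 13). The valid paths then form a closed set, and $\Gamma$ is lower semicontinuous. The set of populations is weakly compact, so a minimizer exists.

We have $\Gamma-S\ge0$ everywhere. Under $Q^1$ we have $S\ge0$, so $\mathbb E_{Q^1}[\Gamma-S]\le2\eta$. Since $S$ is a score, every minimizer $Q$ also has $\mathbb E_Q[\Gamma-S]\le2\eta$. Outside the boxes and outside $F$, we have $\Gamma-S\ge1$. So $Q$ puts mass at most $6\eta$ outside the boxes.

The marginals limit the $Q$-mass of each box to $p(C)\lambda_n$. Therefore $\sum_C|Q(C)-p(C)|\le12\eta$, and
\[
\sum_C|Q(C)-Q^*(C)|\le(2K+12)\eta\le\varepsilon .
\]
The same bound holds for the original, coarser partition. \qed

\end{document}
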